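# The Power of Single-label Reductions for Multi-label Learning with Randomly Missing Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary Relevance and label compression are reductions: they solve a multi-label problem by calling a single-label learner. We ask how well any reduction can exploit low-rank label structure when labels are missing. There are $L$ labels and $n\ge L$ examples, and each example reveals $s$ uniformly random labels. The base class has complexity $D$ and is available through an exact optimization oracle. The benchmark is the convex hull of the rank-one predictors built from this class. For the squared, logistic and hinge losses, polynomially many oracle calls, and $D$ at least a large multiple of $\log n$, we show that the optimal worst-case excess risk is, up to logarithmic factors,

$$\min\left\{1,\ \sqrt{\frac{DL}{ns}},\ \sqrt{\frac Dn}+\Big(\frac{D}{ns}\Big)^{1/4}+\Big(\frac{L}{ns(s-1)}\Big)^{1/4}\right\}.$$

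With one label per example, no reduction beats Binary Relevance by more than logarithmic factors. With two, the sample size depends on $D+L$ in place of $DL$. The upper bound holds for every convex Lipschitz loss, by a method that calls the oracle at prediction time. For the squared loss, it is attained by an ordinary label compression method with an explicit predictor.

## 1 Introduction

In multi-label learning we predict a vector of $L$ labels from an input $x$. When $L$ is large, each training example usually carries only a few annotations, and one hopes to compensate by sharing information across labels.

A convenient way to build such a system is to reduce it to a single-label learner, since any good learner can then be plugged in. Binary Relevance (BR) fits each label separately. Label compression (Hsu et al., 2009; Tai and Lin, 2012; Chen and Lin, 2012) fits a few linear combinations of the labels. Yu, Jain, Kar and Dhillon (2014) pointed out that most compression methods need complete label vectors and a particular loss. They replaced compression by joint empirical risk minimization (ERM) over low-rank linear models.

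Their algorithms use the linearity of the model. This leaves a basic question for every other model. **Is the difficulty with missing labels a defect of particular compression methods, or of all reductions?**

We answer this question in an oracle model. A reduction reaches a base class of complexity $D$ only by solving weighted single-label problems over it. It sees $n\ge L$ examples, each with $s$ uniformly random labels, and competes with mixtures of rank-one predictors. We determine its optimal worst-case excess risk for every $s$, up to logarithmic factors. The upper bound needs a convex Lipschitz loss. The lower bound covers the usual margin losses and needs $D\gtrsim\log(nQ)$, where $Q$ is the number of oracle calls.

For polynomial $Q$, ignoring logarithms, the sample sizes for excess risk $\epsilon$ are as follows.

| | $s=1$ | $s=2$ |
|---|---|---|
| Joint ERM (upper bound) | $(D+L)/\epsilon^2$ | $(D+L)/\epsilon^2$ |
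| BR (upper bound) | $DL/\epsilon^2$ | $DL/\epsilon^2$ |
| Best reduction (both bounds) | $DL/\epsilon^2$ | $\min\{DL/\epsilon^2,\ (D+L)/\epsilon^4\}$ |

So for $s=1$ the difficulty belongs to all reductions. It persists even when every label equals the same base function up to sign. This case is also multi-task learning with independent inputs from a common distribution. The statistical benefit of a shared representation therefore cannot, in general, be obtained from a single-task ERM oracle.

For $s\ge2$, label compression recovers the additive dependence on $D$ and $L$, for every base class and every convex Lipschitz loss. It pays a higher power of $1/\epsilon$, and the lower bound shows that this price is necessary.

**Related Work.** Baxter (2000), Maurer et al. (2016) and Aliakbarpour et al. (2024) bound the sample complexity of shared representations for general classes. Their learners optimize jointly over all tasks. Bairaktari et al. (2023) give a conditional separation between attribute-efficient learning and efficient multi-task learning with shared coordinates. Oracle lower bounds are known for online learning (Hazan and Koren, 2016) and for quadratic maximization (Bhattiprolu et al., 2021). We know of no earlier matching bounds for reductions with missing labels.

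Two observed coordinates per vector are known to suffice for estimating a principal subspace (Gonen et al., 2016; Cao et al., 2023; Zhang et al., 2026). We use the pair estimator from that literature, and our squared-loss method inserts it into the scheme of Tai and Lin (2012). Our general method combines random playouts (Cesa-Bianchi and Shamir, 2011; Rakhlin et al., 2012) with constrained matrix multiplicative weights (Hazan et al., 2012). The latter is used to track a subspace with small spectral residual, a goal studied by Karnin and Liberty (2015). The lower bound uses a tilting argument familiar from random $\pm1$ polytopes (Dyer et al., 1992) and the decomposition of Ising models due to Bauerschmidt and Bodineau (2019).

**Paper Organization.** Section 2 defines the model and Section 3 gives the algorithms. Section 4 states the risk bounds, and Section 5 concludes. The upper bounds are proved in Appendix B and the lower bounds in Appendix C, using the tools listed in Appendix A.

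## 2 Problem Formulation

Examples $(x_i,y_i)$, $i\in[n]$, are drawn independently from an arbitrary distribution on $\mathcal X\times\{\pm1\}^L$. We observe $x_i$, an independent uniformly random set $S_i\subseteq[L]$ of size $s$, and the labels $y_{il}$ for $l\in S_i$. **Throughout, $n\ge L\ge2$.** The letters $C,c$ denote positive constants, which are absolute unless stated otherwise. The norm $\|\cdot\|$ is the Euclidean or operator norm.

The loss $\ell(y,\cdot)$ is convex and 1-Lipschitz on $[-1,1]$. A predictor $F:\mathcal X\to[-1,1]^L$ has risk

$$\mathcal R(F)=\mathbb E\,\frac1L\sum_{l=1}^L\ell(y_l,F_l(x)).$$

A base class $G\subseteq[-1,1]^{\mathcal X}$ has *complexity at most* $D\ge1$ if

$$\mathbb E_\xi\max_{g\in G}\Big|\sum_{i=1}^m\xi_ig(x_i)\Big|\le\sqrt{Dm}\qquad\text{for all } m \text{ and all } x_1,\dots,x_m, \tag{1}$$

where the $\xi_i$ are independent uniform signs. One can take $D=2\log(2|G|)$ for a finite class and $D=O(1+\mathrm{VC}(G))$ for a binary class. We assume that optima are attained and measurable. The benchmark class is

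$$\mathcal F=\mathrm{conv}\{x\mapsto g(x)h:\ g\in G,\ h\in\{\pm1\}^L\}.$$

For unit linear functionals on the unit ball, $\mathcal F$ lies in the ball $\|Z\|_{\rm tr}\le\sqrt L$ considered by Yu et al. The *excess risk* of an algorithm is its expected risk minus $\inf_{F\in\mathcal F}\mathcal R(F)$.

An *oracle* for $G$ receives finitely supported weights $w:\mathcal X\to\mathbb R$. It returns some $g\in G$ maximizing $\langle w,g\rangle=\sum_xw(x)g(x)$, and the returned function can be evaluated anywhere. For binary $G$, weighted ERM over $G$ with any loss is one call. Approximate regression over $\mathrm{conv}(\pm G)$ takes polynomially many calls, by the Frank–Wolfe method.

A *reduction with $Q$ calls* receives $D$, the sample and a test input. It makes at most $Q$ adaptive oracle calls and outputs a prediction in $[-1,1]^L$. It may be randomized and computationally unbounded, but it has no other access to $G$.

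We write

$$\epsilon_{\rm erm}=\sqrt{\frac Dn+\frac L{ns}},\qquad \epsilon_{\rm br}=\sqrt{\frac{DL}{ns}},$$

$$\epsilon_{\rm lc}=\max\left\{\sqrt{\frac Dn},\ \Big(\frac D{ns}\Big)^{1/4},\ \Big(\frac L{ns(s-1)}\Big)^{1/4}\right\},\qquad \epsilon_*=\min\{1,\epsilon_{\rm br},\epsilon_{\rm lc}\},$$

with $\epsilon_{\rm lc}=\infty$ when $s=1$. The following standard calculation gives the point of comparison.

**Claim 1.** *Minimizing the observed loss over $\mathcal F$ gives excess risk at most $C\epsilon_{\rm erm}$.*

*Proof.* We first compare $\mathcal R$ with the empirical risk on all $nL$ labels. Every coordinate of $F\in\mathcal F$ lies in $\mathrm{conv}(\pm G)$. Symmetrization and contraction, label by label, bound the expected one-sided uniform deviation by $2\sqrt{D/n}$.

Next, condition on the examples and compare with the observed labels. By (T1) in Appendix A, we may sample the indices $l_{ij}$ with replacement. The deviation is then at most

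$$\frac2{ns}\,\mathbb E\sup_{g,h}\sum_{i\le n,\,j\le s}\xi_{ij}\,g(x_i)h_{l_{ij}}.$$

Write $gh=((g+h)^2-(g-h)^2)/4$ and contract again. This gives the bound $4(\sqrt D+\sqrt L)/\sqrt{ns}$. ∎

### 2.1 Label Correlations from Pairs

For $a\in\mathbb R^L$, let $a_S$ agree with $a$ on $S$ and vanish elsewhere. Let $\mathrm{off}(A)$ be the matrix $A$ with its diagonal set to zero. Put $p_2=\frac{s(s-1)}{L(L-1)}\le s^2/L^2$. For $s\ge2$, define

$$M(a,S)=p_2^{-1}\,\mathrm{off}(a_Sa_S^\top).$$

**Claim 2.** *Let $\|a\|_\infty\le L^{-1/2}$ and let $S$ be a uniform set of size $s$. Then $\mathbb E\,a_Sa_S^\top\preceq p_2aa^\top+(s/L^2)I$. If $s\ge2$, then $M=M(a,S)$ satisfies*

$$\mathbb EM=\mathrm{off}(aa^\top),\qquad\|M\|\le\frac Ls,\qquad\mathbb EM^2\preceq\frac{4L}{s}aa^\top+\frac{16L}{s^2}I.$$

*Proof.* We have $\mathbb E\,a_Sa_S^\top=p_2aa^\top+(s/L-p_2)\,\mathrm{diag}(a_l^2)$, which gives the first two statements. Every absolute row sum of $M$ is at most $(s-1)/(Lp_2)\le L/s$.

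For the last statement, $(A-B)^2\preceq2A^2+2B^2$ and $\|a_S\|^2\le s/L$ give

$$\mathbb EM^2\preceq\frac2{p_2^2}\Big[\frac sL\Big(p_2aa^\top+\frac s{L^2}I\Big)+\frac s{L^3}I\Big].$$

Now use $1/p_2\le2L^2/s^2$. ∎

## 3 Algorithms

Both algorithms rest on one observation. If a base function correlates with a linear combination of the labels, then that combination has a large second moment. Few orthogonal directions have this property. Claim 2 lets us find them without consulting $G$, and the oracle is then used only inside their span. Below, $\mathrm{clip}$ denotes coordinatewise projection onto $[-1,1]$.

### 3.1 Label Compression for Squared Loss

For an integer $k\le L$, define the convex set

$$\mathcal C=\Big\{(f_1,\dots,f_k):\ f_j\in c_j\,\mathrm{conv}(\pm G)\text{ for some }c\in\mathbb R_+^k\text{ with }\|c\|\le1\Big\}.$$

Linear optimization over $\mathcal C$ takes $2k$ calls. One optimizes each coordinate over $\pm G$ and takes $c$ proportional to the optimal values.

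**Algorithm 1.** Put $a_i=y_i/\sqrt L$ and split the sample into two halves.

1. If $k<L$, let $v_1,\dots,v_k$ be orthonormal eigenvectors for the $k$ largest eigenvalues of the first-half average of $M(a_i,S_i)$. If $k=L$, use the standard basis.
2. On the second half, form the targets $t_{ij}=(L/s)\langle v_j,(a_i)_{S_i}\rangle$.
3. Run $\lceil\sqrt n\rceil$ Frank–Wolfe steps over $\mathcal C$ on the second-half average of $\sum_j(f_j(x_i)-t_{ij})^2$.
4. Return $x\mapsto\mathrm{clip}\big(\sqrt L\sum_jf_j(x)v_j\big)$.

### 3.2 Adaptive Compression for General Loss Functions

For a general loss we compress gradients, so the subspace must change as the predictor does. Extend the loss to $\mathbb R$ by

$$\ell(y,p)=\ell(y,\mathrm{clip}\,p)+|p-\mathrm{clip}\,p|.$$

The extension is convex and 1-Lipschitz, and clipping does not increase it. Let $\ell'$ denote a subgradient in $p$.

Assume $s\ge2$ and set

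$$k=\sqrt{ns/D},\qquad\eta=s/\sqrt{nL},\qquad\tau=\sqrt{8\log n},\qquad\sigma=\tau+\tau^2\sqrt{k/s}.$$

Given vectors $z_1,\dots,z_{t-1}\in\mathbb R^L$ and signs $u\in\{\pm1\}^L$, $\xi\in\{\pm1\}^n$, define

$$\psi_t(\rho)=\max_{g\in\pm G}\Big[\sum_{i<t}\langle z_i,u\rangle g(x_i)+\rho\,g(x_t)+\sigma\sum_{i>t}\xi_ig(x_i)\Big],\qquad q_t(u,\xi)=\frac{\psi_t(\sigma)-\psi_t(-\sigma)}{2\sigma}.$$

Computing $q_t$ takes four calls, and $|q_t|\le1$. Finally, let

$$\mathcal W=\{W\succeq0:\ W_{ll}=1/L\text{ for all }l\},\qquad\Delta(W\|V)=\mathrm{tr}(W\log W-W\log V-W+V).$$

**Algorithm 2.** Draw $t^*$ uniformly from $[n]$ and replace $x_{t^*}$ by the test input. Set $W_1=I/L$. For $t=1,\dots,t^*$:

1. Let $P_t$ project onto the eigenvectors of $W_t$ with eigenvalue above $1/k$. Put $P_t^\perp=I-P_t$.
2. Let $b_t$ be the average of $2q_t(u,\xi)u$ over $nL$ fresh uniform pairs $(u,\xi)$. Put $p_t=\sqrt L\,P_tb_t$. If $t=t^*$, return $\mathrm{clip}\,p_t$.
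3. Define $a_{tl}=-\ell'(y_{tl},p_{tl})/\sqrt L$. From the observed coordinates, compute
$$z_t=(L/s)P_t(a_t)_{S_t},\qquad N_t=P_t^\perp M(a_t,S_t)P_t^\perp.$$
4. Let $W_{t+1}$ minimize $\Delta\big(W\,\|\,\exp(\log W_t+\eta N_t)\big)$ over $W\in\mathcal W$.

**Remark on cost.** Algorithm 2 is rerun for each test input. Its purpose is to establish what polynomially many calls can achieve. Algorithm 1 uses the oracle only during training.

## 4 Excess Risk Bounds

We begin with the guarantees.

**Theorem 3.** *For every convex 1-Lipschitz loss, there is a reduction with at most $9n^3$ calls whose excess risk is at most $C\epsilon_*\log n$. This holds for every class of complexity at most $D$, every oracle for it, and every distribution.*

**Theorem 4.** *For the loss $(y-p)^2/4$ and every class of complexity at most $D$, Algorithm 1 has excess risk at most $C\epsilon_*\sqrt{\log n}$ and makes $2k\lceil\sqrt n\rceil$ calls. Here $k=L$ if $\epsilon_{\rm br}\le\epsilon_{\rm lc}$, and $k=\min\{L,\lceil\sqrt{ns/D}\rceil\}$ otherwise.*

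For the converse, we take $\ell(y,p)=\varphi(yp)$, where $\varphi$ is convex and 1-Lipschitz. We assume that for some $\alpha,\beta>0$,

$$\varphi(t)\le\varphi(0)-\alpha t+\beta t^2\qquad(|t|\le1). \tag{2}$$

After scaling, this covers the squared, logistic, squared hinge and hinge losses. On $[-1,1]$, the hinge loss is twice the expected Hamming loss of a random sign with mean $p$.

**Theorem 5.** *Assume (2). There are $C,c>0$, depending only on $\alpha$ and $\beta$, such that the following holds for all $Q\ge1$ and $D\ge C\log(nQ)$. For every reduction with $Q$ calls, there are a finite binary class of complexity at most $D$, an oracle for it, and a distribution on which the excess risk is at least*

$$\frac{c\,\epsilon_*}{\log^2(nQ)}.$$

*This holds even if the reduction knows the input distribution.*

With one label per example, the obstruction is already present without noise.

**Theorem 6.** *Let $s=1$, $D\ge C\log^2(nQ)$ and $n\le cDL/\log(nQ)$. For every reduction with $Q$ calls, there are a binary class $G$ with $2\log(2|G|)\le D$, an oracle for it, and a distribution with $y=g(x)h$ for some $g\in G$ and $h\in\{\pm1\}^L$, on which the signs of its predictions have expected Hamming error at least $0.49$.*

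In Theorem 6 there are at most $e^D2^L$ candidate pairs $(g,h)$. Any pair consistent with the sample therefore has expected error $O((D+L)/n)$.

Theorems 3 and 5 also quantify the value of further labels. For $s\ge2$ and $n\ge L$,

$$\epsilon_{\rm lc}\asymp\epsilon_{\rm erm}+\big(\epsilon_{\rm erm}^2/s\big)^{1/4}.$$

Reductions thus match the bound for joint ERM, up to logarithms, once $s\ge\max\{2,\epsilon_{\rm erm}^{-2}\}$.

The lower bounds have a common explanation. We hide the useful functions among $e^{\Theta(D)}$ decoys. A query reveals a useful function only if that function lies in a halfspace containing no decoy. Such a halfspace has tiny measure. We show that the posterior law of each useful function is sub-Gaussian, and that a sub-Gaussian law cannot put much mass on a tiny halfspace.

## 5 Conclusion

For uniformly missing labels, $n\ge L$, $D\gtrsim\log(nQ)$ and the usual margin losses, the better of Binary Relevance and label compression is optimal among reductions, up to logarithmic factors. With one label per example, reductions cannot exploit shared structure in the worst case. A second label on the same input makes this possible.

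The lower bound concerns oracle access. Algorithms that use the structure of a particular class, as Yu et al. do for linear models, are not subject to it. We leave open non-uniform missingness, and whether the rate of Theorem 3 can be attained for every loss without calls at prediction time.

## References

- M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, J. Ullman. Metalearning with very few samples per task. COLT 2024. arXiv:2312.13978.
- K. Bairaktari, G. Blanc, L.-Y. Tan, J. Ullman, L. Zakynthinou. Multitask learning via shared features: algorithms and hardness. COLT 2023. arXiv:2209.03112.
- R. Bauerschmidt, T. Bodineau. A very simple proof of the LSI for high temperature spin systems. J. Funct. Anal., 2019.
- J. Baxter. A model of inductive bias learning. JAIR, 2000.
- V. Bhattiprolu, E. Lee, A. Naor. A framework for quadratic form maximization over convex sets through nonconvex relaxations. STOC 2021.
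- S. Cao, P. Liang, G. Valiant. One-sided matrix completion from two observations per row. ICML 2023.
- N. Cesa-Bianchi, O. Shamir. Efficient online learning via randomized rounding. NIPS 2011.
- Y.-N. Chen, H.-T. Lin. Feature-aware label space dimension reduction for multi-label classification. NIPS 2012.
- M. Dyer, Z. Füredi, C. McDiarmid. Volumes spanned by random points in the hypercube. Random Structures & Algorithms, 1992.
- A. Gonen, D. Rosenbaum, Y. Eldar, S. Shalev-Shwartz. Subspace learning with partial information. JMLR, 2016.
- E. Hazan, S. Kale, S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. COLT 2012.
- E. Hazan, T. Koren. The computational power of optimization in online learning. STOC 2016.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.
- D. Hsu, S. Kakade, J. Langford, T. Zhang. Multi-label prediction via compressed sensing. NIPS 2009.
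- M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. ICML 2013.
- Z. Karnin, E. Liberty. Online PCA with spectral bounds. COLT 2015.
- M. Ledoux. *The Concentration of Measure Phenomenon.* AMS, 2001.
- M. Ledoux, M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.
- A. Maurer, M. Pontil, B. Romera-Paredes. The benefit of multitask representation learning. JMLR, 2016. arXiv:1505.06279.
- A. Rakhlin, O. Shamir, K. Sridharan. Relax and randomize: from value to algorithms. NIPS 2012.
- F. Tai, H.-T. Lin. Multilabel classification with principal label space transformation. Neural Computation, 2012.
- J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
- H.-F. Yu, P. Jain, P. Kar, I. Dhillon. Large-scale multi-label learning with missing labels. ICML 2014. arXiv:1307.5101.
- H. R. Zhang, Z. Zhang, H. L. Nguyen, G. Lan. One-sided matrix completion from ultra-sparse samples. arXiv:2601.12213, 2026.

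## Appendix A. Standard Tools

We use symmetrization, contraction and the Khintchine–Kahane inequality (Ledoux and Talagrand, 1991), together with the following facts.

**(T1)** (Hoeffding, 1963, Theorem 4.) A convex function of a sum sampled without replacement has no larger expectation than under sampling with replacement. The proof applies to vector-valued summands. In particular, Hoeffding's tail bound holds without replacement.

**(T2)** (Tropp, 2012.) Let $X_i$ be independent, centered, symmetric $L\times L$ matrices with $\|X_i\|\le R$ and $\|\sum_i\mathbb EX_i^2\|\le v$. Then $\|\sum_iX_i\|\le C(\sqrt{vt}+Rt)$ with probability at least $1-2Le^{-t}$.

**(T3)** (Tropp, 2012.) Let an $n\times r$ matrix $A$ have independent standard Gaussian entries on a fixed pattern and zeros elsewhere. If each row and column of the pattern has at most $\nu$ entries, then $\Pr(\|A\|^2>2\nu t)\le(n+r)e^{-t}$.

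**(T4)** (Talagrand; Bakry–Émery; see Ledoux, 2001.) A $\lambda$-Lipschitz function $f$ satisfies $\mathbb Ee^{t(f-\mathbb Ef)}\le e^{Ct^2\lambda^2}$ for all real $t$ in each of two cases:

- $f$ is convex and its arguments are independent and lie in $[-1,1]$;
- its argument has density $e^{-V}$ with $\nabla^2V\succeq I/2$.

**(T5)** (Hazan et al., 2012.) If $\eta\|N_t\|\le1$ for all $t$, the update in Algorithm 2 satisfies, for every $W\in\mathcal W$,

$$\sum_t\langle W-W_t,N_t\rangle\le\frac{\log L}{\eta}+\eta\sum_t\langle W_t,N_t^2\rangle.$$

**(T6)** (Jaggi, 2013.) On a convex set of diameter at most $2$ in a Euclidean space, $T$ Frank–Wolfe steps minimize the squared distance to a given point up to an additive $C/T$.

## Appendix B. Analyzing the Algorithms

We prove Theorem 3 in four steps. We analyze the playouts, then the subspaces, then combine the two, and finally treat Binary Relevance. Theorem 4 is proved afterwards.

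### B.1 Step 1: Competing with All Directions through a Scalar Oracle

Put $\bar b_t=2\,\mathbb E_{u,\xi}[q_t(u,\xi)u]$.

**Lemma 7.** *For every $\sigma>0$, every sequence $z_1,\dots,z_n$ and every $g\in G$,*

$$\Big\|\sum_tg(x_t)z_t\Big\|\le\sum_t\langle\bar b_t,z_t\rangle+2\sigma\sqrt{Dn}+4\sum_t\mathbb E_u\big(|\langle z_t,u\rangle|-\sigma\big)_+.$$

*Proof.* Define

$$\Phi_t=\mathbb E_{u,\xi}\max_{g\in\pm G}\Big[\sum_{i\le t}\langle z_i,u\rangle g(x_i)+\sigma\sum_{i>t}\xi_ig(x_i)\Big].$$

The function $\rho\mapsto\psi_t(\rho)-q_t\rho$ is convex and 2-Lipschitz. At both $\sigma$ and $-\sigma$ it equals $(\psi_t(\sigma)+\psi_t(-\sigma))/2$, whose expectation is $\Phi_{t-1}$. Evaluating it at $\rho=\langle z_t,u\rangle$ gives

$$\Phi_t-\tfrac12\langle\bar b_t,z_t\rangle\le\Phi_{t-1}+2\,\mathbb E_u\big(|\langle z_t,u\rangle|-\sigma\big)_+.$$

By (1), $\Phi_0\le\sigma\sqrt{Dn}$. For $U=\sum_tg(x_t)z_t$, Khintchine's inequality gives $\Phi_n\ge\mathbb E_u|\langle U,u\rangle|\ge\|U\|/2$. Summing over $t$ proves the lemma. ∎

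### B.2 Step 2: Controlling the Subspaces

Fix all the examples and let the loop of Algorithm 2 run for all $n$ rounds. The objects $P_t,\bar b_t,b_t,a_t$ do not depend on $S_t$. We write $\mathbb E_t$ for expectation over $S_t$ alone.

**Lemma 8.** *Let $h\in\{\pm1\}^L$ and $\hat h=h/\sqrt L$. Then*

$$\frac1n\,\mathbb E\sum_t\langle P_t^\perp a_t,\hat h\rangle^2\le\frac1L+\frac5k+(16+\log L)\frac{\sqrt{L/n}}{s}.$$

*Moreover, $\mathbb E\,(|\langle z_t,u\rangle|-\sigma)_+\le4/n^2$ for an independent uniform $u$.*

*Proof.* By Claim 2, $\eta\|N_t\|\le\eta L/s\le1$. The matrix $V_t=P_t^\perp W_tP_t^\perp$ has norm at most $1/k$ and trace at most one. Claim 2 therefore gives

$$\mathbb E_t\langle W_t,N_t\rangle\le\frac1k,\qquad\mathbb E_t\langle W_t,N_t^2\rangle\le\langle V_t,\mathbb E_tM(a_t,S_t)^2\rangle\le\frac{4L}{sk}+\frac{16L}{s^2}.$$

It also gives $\mathbb E_t\langle\hat h\hat h^\top,N_t\rangle\ge\langle P_t^\perp a_t,\hat h\rangle^2-1/L$. Since $\hat h\hat h^\top\in\mathcal W$, the first assertion follows from (T5).

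For the second, $P_t\preceq kW_t$ implies $(P_t)_{ll}\le k/L$. The number $\langle z_t,u\rangle$ is the average over $l\in S_t$ of

$$c_l=La_{tl}(P_tu)_l,$$

and the average over all $l$ is $\langle P_ta_t,u\rangle$. By Hoeffding's inequality, $\max_l|c_l|\le\tau\sqrt k$ and $|\langle P_ta_t,u\rangle|\le\tau$, except with probability $(2L+2)n^{-4}$.

For such $u$, (T1) shows that the two averages differ by at most $\tau^2\sqrt{k/s}$, except with probability $2n^{-4}$. We always have $|c_l|\le L$. The expectation is thus at most $L(2L+4)n^{-4}\le4/n^2$. ∎

### B.3 Step 3: Bounding the Excess Risk

By convexity, the loss of $p_t$ on example $t$, averaged over all labels, exceeds that of $F$ by at most $\langle a_t,F(x_t)-p_t\rangle/\sqrt L$. This expression is affine in $F$, so it suffices to bound its expected sum for $F=gh$.

We have $\mathbb E_tz_t=P_ta_t$. The averaging in Step 2 of the algorithm gives $\mathbb E\|b_t-\bar b_t\|\le2/\sqrt n$. Hence

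$$\mathbb E\sum_t\langle a_t,g(x_t)\hat h-P_tb_t\rangle\le\mathbb E\Big[\Big\|\sum_tg(x_t)z_t\Big\|-\sum_t\langle\bar b_t,z_t\rangle\Big]+2\sqrt n+\mathbb E\sum_t|\langle P_t^\perp a_t,\hat h\rangle|.$$

Suppose $k\le L$. By Lemmas 7 and 8 and Cauchy–Schwarz, the right side divided by $n$ is at most

$$C\log n\left[\sqrt{\frac Dn}+\sqrt{\frac{Dk}{ns}}+\frac1{\sqrt k}+\Big(\frac L{ns^2}\Big)^{1/4}\right]\le C\epsilon_{\rm lc}\log n.$$

The prediction $p_t$ uses no label from round $t$ or later. Replacing example $t$ by the test example does not change the joint law of the examples. The expected risk of Algorithm 2 is therefore at most the expected average loss of this run. So its excess risk is at most $C\epsilon_{\rm lc}\log n$.

### B.4 Step 4: Binary Relevance

Let $n_l$ be the number of examples revealing label $l$. Insert the test input among them at a uniform position. Run Algorithm 2 on these $n_l+1$ points with a single label, $P_t=1$ and $\sigma=1$, omitting the matrix update.

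Now $|z_t|\le1$, so the last term of Lemma 7 vanishes. Step 3 gives excess risk at most $4\sqrt{D/(n_l+1)}$ against $\mathrm{conv}(\pm G)$. Since $n_l$ is binomial, $\mathbb E[1/(n_l+1)]\le L/(ns)$. The overall excess risk is thus at most $4\epsilon_{\rm br}$. The number of calls is at most $4L(n+1)^2\le9n^3$.

We use this method when $\epsilon_{\rm br}\le\epsilon_{\rm lc}$. This includes $s=1$. It also includes $k>L$, because then $\epsilon_{\rm br}=\sqrt L/k\le k^{-1/2}\le\epsilon_{\rm lc}$. Otherwise we use Algorithm 2, which makes at most $4n^2L$ calls. The excess risk never exceeds $2$, so Theorem 3 follows. ∎

### B.5 Proof of Theorem 4

Write $a=y/\sqrt L$ and $\Sigma=\mathbb Eaa^\top$, so that $4\mathcal R(F)=\mathbb E\|a-F/\sqrt L\|^2$. Let $P$ project onto the span of the $v_j$. Clipping only reduces this risk, so we analyze the unclipped predictor.

*Approximation.* Let $F=\sum_m\lambda_mg_mh_m\in\mathcal F$. The coordinates $\langle F/\sqrt L,v_j\rangle$ form an element of $\mathcal C$, with $c_j=\sum_m\lambda_m|\langle\hat h_m,v_j\rangle|$. Replacing $F$ by $PF$ increases $4\mathcal R$ by at most

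$$2\,\mathbb E\langle P^\perp a,F/\sqrt L\rangle\le2\|P^\perp\Sigma P^\perp\|^{1/2}.$$

This is zero when $k=L$.

For $k<L$, let $\hat\Sigma$ be $I/L$ plus the average in Step 1 of Algorithm 1. It is an unbiased estimate of $\Sigma$. Put

$$\delta=C_1\log n\cdot\frac{\sqrt{L/n}}s,\qquad T=(\Sigma+\delta I)^{-1/2}.$$

By Claim 2, the centered matrices $T(M-\mathbb EM)T$ have norm at most $2L/(s\delta)$. Their second moments have norm at most $4L/(s\delta)+16L/(s^2\delta^2)$. Both bounds are $O(n/(C_1\log n))$.

For large $C_1$, (T2) gives $\|T(\hat\Sigma-\Sigma)T\|\le1/2$ with probability at least $1-1/n$. On this event,

$$\tfrac12(\Sigma-\delta I)\preceq\hat\Sigma\preceq\tfrac12(3\Sigma+\delta I).$$

Since $\mathrm{tr}\,\Sigma=1$, we obtain $\|P^\perp\Sigma P^\perp\|\le2\lambda_{k+1}(\hat\Sigma)+\delta\le3/k+2\delta$. Off this event the norm is at most one.

*Estimation.* Condition on the first half, and let $\hat{\mathbb E}$ denote the second-half average. The target $t_j$ is unbiased for $\langle v_j,a\rangle$. So $4\mathcal R$ equals a constant plus $\sum_j\mathbb E[f_j^2-2f_jt_j]$. The uniform deviation of this objective over $\mathcal C$ is at most $Z_0+2(\sum_jZ_j^2)^{1/2}$, where

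$$Z_0=\sup_{f\in\mathrm{conv}(\pm G)}|(\mathbb E-\hat{\mathbb E})f^2|,\qquad Z_j=\sup_{g\in G}|(\mathbb E-\hat{\mathbb E})\,gt_j|.$$

Contraction gives $\mathbb EZ_0\le C\sqrt{D/n}$. For numbers $w_1\ge\dots\ge w_m\ge0$ with $m\le n$, summation by parts and (1) give

$$\mathbb E\max_g\Big|\sum_i\xi_iw_ig(x_i)\Big|\le\sqrt D\sum_iw_i\big(\sqrt i-\sqrt{i-1}\big)\le\sqrt{D(1+\log n)}\,\|w\|.$$

Symmetrization and Khintchine–Kahane now yield $\mathbb EZ_j^2\le CD\log n\cdot\mathbb Et_j^2/n$. By Claim 2, $\sum_j\mathbb Et_j^2\le1+k/s$.

Every element of $\mathcal C$ has $\sum_jf_j(x)^2\le1$, so (T6) bounds the optimization error by $C/\sqrt n$. The excess risk is therefore at most

$$C\sqrt{\frac{D(1+k/s)\log n}{n}}+C\,\mathbf 1_{\{k<L\}}\sqrt{\frac1k+\delta}.$$

Substituting the stated $k$ proves the theorem. ∎

## Appendix C. Lower Bounds for Reductions

Step 1 bounds the mass that a sub-Gaussian law puts on a small halfspace. Step 2 uses this to hide functions from the oracle, and proves Theorem 6. Step 3 gives a criterion for a posterior to be sub-Gaussian. Step 4 builds the instances for Theorem 5.

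Put $\Lambda=C_0\log(nQ)$, with $C_0$ sufficiently large. In Step 4, $C_0$ may depend on $\alpha$ and $\beta$. The constants $C$ in the estimates below do not depend on $C_0$. We may assume that $D$ is at least a large multiple of $\Lambda$.

The inputs are uniform on a set $\mathcal X$ of size $\lceil e^{4\Lambda}\rceil$. The training and test inputs are all distinct except with probability $e^{-3\Lambda}$. Let $\mu$ be the uniform measure on $\{\pm1\}^{\mathcal X}$.

### C.1 Step 1: Sub-Gaussian Laws Avoid Small Halfspaces

Call a random $g\in\{\pm1\}^{\mathcal X}$ *$b$-sub-Gaussian* if $\mathbb Ee^{\langle u,g\rangle}\le e^{b\|u\|^2/2}$ for all $u$.

**Lemma 9.** *If $g$ is $b$-sub-Gaussian, then every halfspace $H=\{f:\langle w,f\rangle>t\}$ satisfies*

$$\Pr(g\in H)\le(144\,\mu(H))^{1/(8b)}.$$

*Proof.* Let $p=\Pr(g\in H)>0$ and $m=\mathbb E[g\mid g\in H]$. Then $\langle w,m\rangle>t$. Jensen's inequality gives $e^{\langle u,m\rangle}\le e^{b\|u\|^2/2}/p$. Taking $u=m/b$ yields $\|m\|^2\le2b\log(1/p)$.

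Form $m'$ by replacing each coordinate with $|m_x|>1/2$ by $\mathrm{sign}(w_x)$, where $\mathrm{sign}(0)=1$. Then $\langle w,m'\rangle>t$ and $\|m'\|\le2\|m\|$. Let $\nu$ be the product law on signs with mean $m'$.

Under $\nu$, the variable $Z=\langle w,f-m'\rangle$ is a sum of independent centered terms. A sign with mean $a\in[-1/2,1/2]$ has kurtosis $(1+3a^2)/(1-a^2)\le3$, so $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. If $Z$ vanishes identically, then $\nu(H)=1$. Otherwise, Cauchy–Schwarz and Hölder give

$$\nu(H)\ge\Pr(Z\ge0)\ge\frac{(\mathbb E|Z|)^2}{4\,\mathbb EZ^2}\ge\frac1{12}.$$

Finally,

$$\nu(H)^2\le\mu(H)\,\mathbb E_\mu\Big(\frac{d\nu}{d\mu}\Big)^2=\mu(H)\prod_x\big(1+m_x'^2\big)\le\mu(H)\,p^{-8b}.\qquad∎$$

### C.2 Step 2: Hiding Functions from the Oracle

Halfspaces cut out at most $2^{(|\mathcal X|+1)^2}$ subsets of the cube. A halfspace of measure at least $e^{-D/8}$ misses $N=\lfloor e^{D/4}\rfloor$ independent uniform points with probability at most $\exp(-Ne^{-D/8})$. For $D\ge100\Lambda$, a union bound yields a fixed set $G_0$ of at most $N$ functions that meets every such halfspace.

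Our classes have the form $G=G_0\cup\{g_1,\dots,g_K\}$, with $K\le e^\Lambda$ random planted functions. Thus $2\log(2|G|)\le D$. The oracle returns the first maximizer in an order that lists $G_0$ first, in a fixed way.

The *simulated run* is the run of the reduction with the oracle for $G_0$, on the same data and with the same random bits.

**Lemma 10.** *Fix distinct training and test inputs. Suppose that for each $j$ there is a $\sigma$-field containing the observed data, given which $g_j$ is $D/(400\Lambda)$-sub-Gaussian, except with probability $e^{-4\Lambda}$. Then the real and simulated runs differ with probability at most $2e^{-3\Lambda}$.*

*Proof.* Fix the random bits. Every query $w$ of the simulated run is then a function of the observed data and the test input. The runs differ only if, for one of these queries, some $g_j$ lies in

$$H_w=\Big\{f:\ \langle w,f\rangle>\max_{g\in G_0}\langle w,g\rangle\Big\}.$$

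This halfspace misses $G_0$, so $144\,\mu(H_w)\le144\,e^{-D/8}\le e^{-D/10}$. By Lemma 9, it contains $g_j$ with conditional probability at most $e^{-5\Lambda}$, outside the exceptional event. The total probability is at most $K(e^{-4\Lambda}+Qe^{-5\Lambda})\le2e^{-3\Lambda}$. ∎

**Proof of Theorem 6.** Take $K=1$. Draw $g_1$ and $h$ uniformly and independently, and put $y(x)=g_1(x)h$. Fix distinct inputs, and let $l_i$ be the label index revealed by example $i$.

The observed labels are independent of $h$. Given the data, $h$ is uniform and $g_1(x_i)=y_{il_i}h_{l_i}$. All other values of $g_1$ are independent uniform signs. By Cauchy–Schwarz within each label, $g_1$ is conditionally $(\max_ln_l)$-sub-Gaussian.

A Chernoff bound gives $\max_ln_l\le2n/L+C\Lambda$, except with probability $e^{-4\Lambda}$. Under the hypotheses of the theorem this is at most $D/(400\Lambda)$, so Lemma 10 applies.

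In the simulated run, each test label is a uniform sign independent of the prediction. Averaged over the instance, the real error is therefore at least $1/2-3e^{-3\Lambda}\ge0.49$. Some instance has at least this error. ∎

### C.3 Step 3: A Criterion for Sub-Gaussian Posteriors

Let $\Psi(t)=\mathbb E\,\mathrm{sign}(t+Z)$, where $Z$ is a standard Gaussian.

**Lemma 11.** *Let $J$ be symmetric with $\|J\|\le1/4$, and let $h\in\{\pm1\}^r$ have law proportional to $e^{h^\top Jh/2}$. Given $h$, let the signs $g(x)$ be independent with means $\Psi((Bh)_x)$, for a fixed matrix $B$. Then $g$ is $C(1+\|B\|^2)$-sub-Gaussian.*

*Proof.* Fix $u$. Put $f(h)=\sum_xu_x\Psi((Bh)_x)$ and $\lambda=\|B\|\|u\|$. Hoeffding's lemma gives

$$\mathbb E[e^{\langle u,g\rangle}\mid h]\le e^{\|u\|^2/2+f(h)}.$$

The function $f$ is odd and $h$ is symmetric, so $\mathbb Ef=0$. It remains to prove $\mathbb Ee^f\le e^{C\lambda^2}$.

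The derivative $\Psi'$ lies in $[0,1]$, increases on $(-\infty,0]$ and decreases on $[0,\infty)$. So $\Psi$ is a difference of two convex 1-Lipschitz functions. Splitting $u$ by sign expresses $f$ as a difference of two convex $\lambda$-Lipschitz functions. By (T4) and Cauchy–Schwarz, under every product law on signs,

$$\mathbb Ee^{f-\mathbb Ef}\le e^{C\lambda^2},\qquad\mathrm{Var}\,f\le C\lambda^2. \tag{3}$$

Put $J'=J+I/3$. It defines the same law for $h$, and $0\prec J'\preceq\frac7{12}I$. Draw $\chi\sim N(J'h,J')$. The joint density of $(h,\chi)$ is proportional to

$$\exp\big(\langle\chi,h\rangle-\tfrac12\chi^\top J'^{-1}\chi\big).$$

Given $\chi$, the law of $h$ is thus a product law. The marginal of $\chi$ has potential $\frac12\chi^\top J'^{-1}\chi-\sum_e\log\cosh\chi_e$, whose Hessian is at least $\frac57I$.

The gradient of $\chi\mapsto\mathbb E[f\mid\chi]$ is $\mathrm{Cov}(f,h\mid\chi)$. Since $\mathrm{Cov}(h\mid\chi)\preceq I$, (3) bounds its norm by $C\lambda$. Apply (3) conditionally on $\chi$, and then apply (T4) to $\chi$. ∎

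### C.4 Step 4: The Hard Instances

Put

$$\theta=\epsilon_*/\Lambda^2,\qquad K=\lfloor1/\theta\rfloor.$$

Since $n^{-1/2}\le\epsilon_*\le1$, we have $e^{-\Lambda}\le\theta\le1$.

Split the labels into $r$ groups of size at most $2L/r$, and let $\pi(l)$ be the group of label $l$. Draw independent uniform $h_1,\dots,h_K\in\{\pm1\}^r$. Given these, draw a centered Gaussian vector $(\zeta(x),v(x))\in\mathbb R^K\times\mathbb R^r$ independently for each $x$. Set

$$g_j(x)=\mathrm{sign}\,\zeta_j(x),\qquad y_l(x)=\mathrm{sign}\,v_{\pi(l)}(x).$$

We choose $r$ and the Gaussian law in one of two ways.

**Model I.** If $s=1$ or $\epsilon_*^4\le L/(ns(s-1))$, take $r=L$ with singleton groups, and

$$\zeta\sim N(0,I_K),\qquad v=\theta\sum_j\zeta_jh_j+N(0,I_L).$$

Here the label correlations depend on the $h_j$, but the sample is too small to locate them.

**Model II.** Otherwise, take $r=\min\{L,\lceil\epsilon_*^{-2}\rceil\}$, so that $\theta^2r\le1/2$, and

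$$v\sim N(0,I_r),\qquad\zeta_j=\theta\langle h_j,v\rangle+N(0,1-\theta^2r).$$

Here the labels are independent of the $h_j$.

All noise terms are independent. With $q=\min\{1,s/r\}$, both models satisfy

$$\epsilon_*^2\,nq\le D. \tag{4}$$

If $r=L$, this follows from $\epsilon_*\le\epsilon_{\rm br}$. If $\epsilon_*^2\le D/n$, it is immediate. In the remaining case, $\epsilon_*^4\le D/(ns)$ and $r\ge\epsilon_*^{-2}$, which again gives (4).

**The planted functions stay hidden.** Fix $j$ and distinct inputs, and put $T_i=\pi(S_i)$. Each group belongs to $T_i$ with probability at most $2q$. Also $1\le|T_i|\le rq\le nq$. By a Chernoff bound, except with probability $e^{-5\Lambda}$,

$$\text{each group belongs to at most }C\Lambda nq\text{ of the sets }T_i. \tag{5}$$

*Model II.* Let $A_{ie}=v_e(x_i)$ for $e\in T_i$, with zeros elsewhere. Condition on $A$ and the sets $S_i$, which determine the data. Then $h_j$ is uniform. Given $h_j$ as well, the values $\zeta_j(x)$ are independent. They are standard Gaussian off the sample, and

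$$\zeta_j(x_i)\sim N\big(\theta(Ah_j)_i,\ 1-\theta^2|T_i|\big).$$

Lemma 11 applies with $J=0$ and $\|B\|^2\le2\theta^2\|A\|^2$. By (5) and (T3), $\|A\|^2\le C\Lambda^2nq$ except with probability $2e^{-5\Lambda}$.

*Model I.* Condition on the sets $S_i$ and on $(h_{j'},\zeta_{j'})$ for all $j'\ne j$. Let

$$\tilde v=v-\theta\sum_{j'\ne j}\zeta_{j'}h_{j'}=\theta\zeta_jh_j+N(0,I_L).$$

Condition also on the matrix $A$ with rows $\tilde v(x_i)_{S_i}$. These objects determine the data.

Given $h_j=h$, row $i$ is Gaussian on $S_i$ with covariance $I+\theta^2h_{S_i}h_{S_i}^\top$, whose determinant does not depend on $h$. By Bayes' rule, $h_j$ has posterior proportional to $e^{h^\top Jh/2}$, where

$$J=\frac{\theta^2}{1+s\theta^2}\,\mathrm{off}(A^\top A).$$

Given $h_j$ as well, the values $\zeta_j(x)$ are independent. They are standard Gaussian off the sample, and

$$\zeta_j(x_i)\sim N\Big(\frac{\theta(Ah_j)_i}{1+s\theta^2},\ \frac1{1+s\theta^2}\Big).$$

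This is the form required by Lemma 11, with $\|B\|\le\theta\|A\|$. It remains to bound $J$ and $A$.

Except with probability $e^{-5\Lambda}$, every entry of $A$ is at most $\kappa=C\sqrt\Lambda$ in absolute value. If $s=1$, then $\mathrm{off}(A^\top A)=0$. If $s\ge2$, the condition defining Model I gives

$$\omega:=\theta^2s\sqrt{n/L}\le\sqrt2/\Lambda^4,$$

and in particular $\theta^2s\le1$. Put $a_i=\mathrm{clip}(\tilde v(x_i)/\kappa)/\sqrt L$. On the event just described,

$$\mathrm{off}(A^\top A)=\kappa^2Lp_2\sum_iM(a_i,S_i).$$

To bound this sum, condition only on $h_j$. The summands are then independent, and $a_i$ is independent of $S_i$. Given also $\zeta_j(x_i)$, the coordinates of $a_i$ are independent, with means at most $\theta|\zeta_j(x_i)|/(\kappa\sqrt L)$ in absolute value. Thus $\|\mathrm{off}(\mathbb Ea_ia_i^\top)\|\le\theta^2/\kappa^2$. Claim 2 gives

$$\|\mathbb EM\|\le\frac{\theta^2}{\kappa^2},\qquad\|\mathbb EM^2\|\le\frac{4L}s\Big(\theta^2+\frac1L\Big)+\frac{16L}{s^2}\le\frac{24L}{s^2}.$$

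By (T2) and $n\ge L$, outside a further event of probability $e^{-5\Lambda}$,

$$\theta^2\|\mathrm{off}(A^\top A)\|\le\frac{\theta^2\kappa^2s^2}{L}\Big(\frac{n\theta^2}{\kappa^2}+\frac{C\Lambda\sqrt{nL}}s\Big)\le\omega^2+C\Lambda^2\omega\le\frac14.$$

By (5), the diagonal entries of $A^\top A$ are at most $C\Lambda^2nq$.

In both models, using (4), we conclude that except with probability $e^{-4\Lambda}$,

$$\|J\|\le\tfrac14,\qquad\|B\|^2\le1+C\theta^2\Lambda^2nq\le1+CD/\Lambda^2.$$

By Lemma 11, $g_j$ is then conditionally sub-Gaussian with parameter $C(1+D/\Lambda^2)\le D/(400\Lambda)$. Lemma 10 applies.

**The reduction learns almost nothing.** For distinct inputs, the test label vector is symmetric under negation, given the data. By convexity of $\varphi$, the simulated prediction has expected loss at least $\varphi(0)$. The loss varies by at most $2$. Accounting for repeated inputs and for Lemma 10, the real risk averaged over the instance is at least

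$$\varphi(0)-6e^{-3\Lambda}. \tag{6}$$

**A good predictor exists.** Put $\gamma=\min\{1,\alpha/(12\beta)\}$ and

$$F_l(x)=\gamma\theta\sum_{j=1}^Kg_j(x)\,h_{j,\pi(l)}.$$

Since $\gamma\theta K\le1$ and $0\in\mathcal F$, we have $F\in\mathcal F$.

Two centered jointly Gaussian variables with correlation $\rho$ have sign correlation $\frac2\pi\arcsin\rho$. In both models, the correlation of $v_e$ with $h_{je}\zeta_j$ is at least $\theta/\sqrt2$. Hence

$$\mathbb E[y_lF_l]\ge\gamma K\theta^2/3.$$

For $j\ne j'$, the cross term $\mathbb E[g_jg_{j'}h_{je}h_{j'e}]$ vanishes in Model I. In Model II it equals

$$\mathbb E\Big[h_{je}h_{j'e}\,\tfrac2\pi\arcsin\big(\theta^2\langle h_j,h_{j'}\rangle\big)\Big]\le\theta^2.$$

The inequality follows by averaging over the sign $h_{je}$, since $\frac2\pi\arcsin$ is 1-Lipschitz on $[-1/2,1/2]$. Consequently,

$$\mathbb EF_l^2\le\gamma^2\theta^2(K+K^2\theta^2)\le2\gamma^2K\theta^2.$$

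By (2) and $K\theta\ge1/2$,

$$\mathbb E\,\mathcal R(F)\le\varphi(0)-\gamma K\theta^2\Big(\frac\alpha3-2\beta\gamma\Big)\le\varphi(0)-\frac{\alpha\gamma\theta}{12}. \tag{7}$$

Subtract (7) from (6) and use $\theta\ge e^{-\Lambda}$. For large $C_0$, the excess risk averaged over the instance is at least

$$\frac{\alpha\gamma\theta}{24}=\frac{c\,\epsilon_*}{\log^2(nQ)}.$$

Some instance has at least this excess risk. The input distribution is the same for all instances, so knowing it does not help the reduction. This proves Theorem 5. ∎
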